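# Exact Nearest Neighbors in Logarithmic Expected Time for Every Bregman Divergence on Log-Concave Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We define an intrinsic dimension for data under a Bregman divergence and give a layered search graph whose cost it controls. We prove that a log-concave distribution on a $d$-dimensional affine subspace has intrinsic dimension $O(d)$ under every Bregman divergence. For $n$ independent samples from such a distribution, the graph takes $2^{O(d)}n$ expected space and finds the exact left nearest neighbor of any fixed query with $2^{O(d)}\log n$ expected divergence evaluations. The constants are absolute: they do not depend on the divergence, the query, or the ambient dimension. Bregman ball trees admit no such guarantee, even for uniform data in the plane.

## 1. Introduction

Given a database $X$, a Bregman divergence $d_f$ and a query $q$, the left nearest neighbor (NN) of $q$ is the point $x\in X$ minimizing $d_f(x,q)$. Cayton (2008) introduced Bregman ball trees (bbtrees) for this problem and observed large speedups for the KL-divergence. He closed by asking how intrinsic dimension should be defined for Bregman divergences, and whether a practical data structure could exploit it.

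The obstacle is that Bregman balls can have almost any convex shape. Two small balls that meet need not lie in a third small ball, so the packing arguments of metric search fail. Later analyses of approximate search recover those arguments by bounding the curvature or a related constant of the divergence. For the KL-divergence, these constants blow up near the boundary of the simplex.

This paper needs no such constant. Its *relay dimension* asks only that each point of a ball appear on the short lists of a fixed fraction of the points of that ball. We prove three results.

- **Geometry.** A log-concave distribution on a $d$-dimensional affine subspace has relay dimension $O(d)$ under every Bregman divergence. This order is optimal (Theorem 4).
- **Search.** Suppose the data are independent samples from a distribution on $\mathbb R^d$ that has relay dimension $\kappa$ and gives Bregman spheres no mass. Then exact search takes $(2^\kappa d)^{O(1)}\log n$ expected operations for each fixed query, and $(2^\kappa d)^{O(1)}n$ expected space (Theorem 11).
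- **A converse.** For an arbitrary finite database, consider the beam width and degree that our kind of graph needs in order to work without an auxiliary table. Their least sum lies between $\Omega(2^\kappa)$ and $(2^\kappa d\log n)^{O(1)}$ (Theorem 13).

The first two results give logarithmic expected time and linear expected space on log-concave data, uniformly over all divergences (Theorem 12). The query need not resemble the data. Our constants are large and we report no experiments, so we address the theoretical part of Cayton's question only.

## 2. Background

This section fixes notation and reviews earlier work.

### 2.1. Bregman Divergences

**Definition 1** (Bregman, 1967)**.** *For $f$ strictly convex and differentiable on an open convex subset of $\mathbb R^D$, set*
$$d_f(x,q)=f(x)-f(q)-\langle\nabla f(q),x-q\rangle .$$

The data lie in an affine subspace of dimension $d\ge1$, which we identify with $\mathbb R^d$. Their distribution $P$ is carried by a Borel set $Z\subset\mathbb R^d$ in the domain of $f$. We call $P(A)$ the *mass* of $A$. Queries may lie outside the subspace.

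A *ball* is a set $B=\{x\in Z:g(x)\le0\}$, where $g=f-\ell$ and $\ell$ is affine. Its *slope* is the linear part of $\ell$. Every set $\{x\in Z:d_f(x,q)\le R\}$ is a ball. Balls have VC dimension at most $d+1$, so they cut at most $(m+1)^{d+1}$ subsets, or *traces*, from $m$ points. We call $P$ *diffuse* if every sphere $\{g=0\}$ has mass zero. A sphere meets each line at most twice, so any $P$ with a density is diffuse.

Two balls $B,B'$ with functions $g,g'$ span a *pencil* of balls
$$B_s=\{(1-s)g+sg'\le0\},\qquad 0\le s\le1 .$$
We have $B\cap B'\subset B_s\subset B\cup B'$. As $s$ grows, points of $B\setminus B'$ only leave and points of $B'\setminus B$ only enter. If $P$ is diffuse, the masses involved vary continuously.

### 2.2. NN Search

Exact Bregman search reduces by lifting to a problem about halfspaces (Boissonnat et al., 2010). On worst-case data, the classical solutions use about $n^{\lceil d/2\rceil}$ space for logarithmic time (Clarkson, 1988), or about $n^{1-1/\lceil d/2\rceil}$ time for near-linear space (Matoušek, 1992). Abdullah et al. (2012) and Abdelkader et al. (2019) obtain linear space and logarithmic time on worst-case data. Their answers are approximate, and their bounds contain a constant of the divergence raised to a power of order $d$.

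For random Euclidean data, Friedman et al. (1977) argued that KD-trees take logarithmic expected time. Bazzani and Dasgupta (2026) prove bounds with a factor $2^{O(d)}$ for uniform data in a cube. Dwyer (1991) proved that uniform points in a Euclidean ball have a Voronoi diagram of linear expected size. Pham and Wagner (2025) extend KD-trees to Bregman divergences and leave a logarithmic expected bound open. We obtain such a bound with a different structure.

Our dimension descends from the expansion rate of Karger and Ruhl (2002). Descent through nested random samples appears in Clarkson (1999), and layered graphs with beam search in Malkov and Yashunin (2020). Prokhorenkova and Shekhovtsov (2020) analyze beam search for uniform data on a sphere.

The symmetric sets in section 4 are variants of the regions of Macbeath (1952), which Arya et al. (2017) applied to approximate search. The covers in section 5 are related to shallow packings (Dutta et al., 2019) and to the disagreement regions of active learning (Hanneke, 2007).

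## 3. Relay Graphs

This section describes the data structure. Its one parameter is an integer $K$, the beam width. We assume $n\ge4K$, since smaller databases can be scanned.

Order $X$ at random. Let $S_i$ consist of the first $n_i=\lceil n/2^{L-i}\rceil$ points, for $0\le i\le L$, where $L$ is the largest integer giving $n_0\ge2K$. Then $n_0<4K$ and $2n_i-1\le n_{i+1}\le2n_i$.

A *demand* at level $i<L$ is a pair $(T,y)$ with $|T|=K$ and $y\in S_{i+1}\setminus S_i$, such that some ball $B$ satisfies $B\cap S_i=T$ and $y\in B$. A directed graph *serves* this demand if it has an edge from a point of $T$ to $y$.

A *relay graph* stores, at each level, a graph of out-degree at most $K^3$. It also stores the unserved demands in a hash table keyed by the level and $T$.

### 3.1. Searching

Rank points by $d_f(\cdot,q)$, breaking ties lexicographically by coordinates. A slightly perturbed slope induces this same ranking without ties, so every initial segment of the ranking is a trace.

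**Algorithm 1** Search

1. Let $T$ be the $K$ best points of $S_0$.
2. For $i=0,\dots,L-1$, collect $T$, its out-neighbors at level $i$, and its table entries at level $i$. Replace $T$ by the $K$ best points collected.
3. Return the best point of $T$.

Suppose $T$ holds the $K$ best points of $S_i$. Any point $y\notin T$ among the $K$ best of $S_{i+1}$ is new and outranks the last point of $T$. Thus $(T,y)$ is a demand, and $y$ is collected. By induction, the algorithm is exact for every database, query and $K$.

We count a divergence evaluation or a comparison as one operation. Each level costs $O(K^4)$ operations, plus the number of table entries read. Space bounds exclude the coordinates of the data.

### 3.2. Building

At each level, first list the demands, as explained in section 5.3. Then run $K$ rounds of a greedy rule. In a round, each $x\in S_i$ in turn adds the at most $K^2$ outgoing edges that serve the most demands not yet served. The construction does not use $P$. Its analysis is the standard one of Fisher et al. (1978).

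**Claim 2.** *Suppose a level has $a$ demands, and some graph of out-degree at most $K^2$ leaves $u$ of them unserved. Then the greedy graph leaves at most $u+2^{-K}a$ unserved.*

*Proof.* Let a round begin with $b$ unserved demands and end with $b'$. The comparison graph serves at least $b'-u$ of the remaining ones. Each $x$ could have added its comparison edges at its turn, so $b-b'\ge b'-u$. Hence $b'-u\le(b-u)/2$. □

## 4. The Relay Dimension

A good graph exists when many points of a ball know about each point of that ball.

**Definition 3.** *A number $\lambda\ge2$ is a* relay constant *for $f$ and $P$ if, for some choice of $Z$ and every $v>0$, there are lists $N_v(x)\subset Z$, forming a measurable relation, such that:*

*(R1) $P(N_v(x))\le\lambda v$ for every $x\in Z$.*

*(R2) For every ball $B$ with $P(B)\le v$ and every $y\in B$,*
$$P\{x\in B:y\in N_v(x)\}\ge P(B)/\lambda .$$

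*The* relay dimension *is the infimum of $\log_2\lambda$.*

The same definition makes sense for the balls of a metric. If doubling a radius multiplies mass by at most $c$, then $\lambda=\max(2,c^2)$ works, with balls around $x$ as lists. Indeed, $x,y\in B(q,r)$ implies $y\in B(x,2r)\subset B(q,3r)$.

For a Bregman divergence we rank points by another quantity,
$$J_x(h)=\tfrac12\big(f(x+h)+f(x-h)\big)-f(x).$$
It is unchanged when an affine function is subtracted from $f$, so it is the same for all balls. Let $B=\{g\le0\}$ contain $x$, and put $r=-g(x)$. For $x\pm h\in Z$ we have
$$g(x+h)+g(x-h)=2(J_x(h)-r).\tag{1}$$
This identity has two consequences.

1. If both points $x\pm h$ lie in $B$, then $J_x(h)\le r$.
2. If $J_x(h)\le r$, then at least one of them lies in $B$.

Consider first the uniform distribution on a convex body. Let $x$ list the points $x+h$ with $x\pm h\in Z$ in order of $J_x(h)$, up to mass $2v$. If $P(B)\le v$, the second property shows that the list includes all those with $J_x(h)\le r$. By the first property, $x$ lists $y\in B$ whenever $x$ is the midpoint of $y$ and a point of $B$. These midpoints fill a $2^{-d}$ fraction of $B$.

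For a general log-concave density, $y$ may lie far out in the tail. We then move from the bulk of $B$ a shorter way toward $y$.

**Theorem 4.** *Suppose $P$ has a density on $\mathbb R^d$ lying between $\rho$ and $\beta\rho$, where $\rho$ is log-concave and $\beta\ge1$. Then $2\beta e^{8d}$ is a relay constant for every $f$. For $\ell_2^2$ and the uniform distribution on a cube, the relay dimension is $\Omega(d)$.*

*Proof.* Write $\rho=e^{-V}$, let $Z$ be the interior of $\{\rho>0\}$, and let $\nu$ be the measure with density $\rho$.

*The lists.* For $x\in Z$ and $r>0$, define
$$M(x,r)=\{h:\ x\pm h\in Z,\ \ V(x\pm h)\le V(x)+4d,\ \ J_x(h)<r\}.$$
These are symmetric convex neighborhoods of $0$ with finite volume. They increase with $r$, and by strict convexity their volume tends to $0$ with $r$. Let $M_x$ be the union of those satisfying
$$\rho(x)\operatorname{vol}M(x,r)\le2e^{4d}v.\tag{2}$$
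Rational $r$ suffice in this union, which gives measurability. The set $M_x$ is symmetric and convex, and obeys the same volume bound. Let $\|\cdot\|_x$ be its norm, and put
$$N_v(x)=\{y\in Z:\rho(y)\le\rho(x)\,e^{4d-d\|y-x\|_x}\}.$$
Since $\int e^{-d\|u\|_x}du=\operatorname{vol}(M_x)\,d!/d^d$, we get $\nu(N_v(x))\le2e^{8d}v$. This proves (R1).

Now let $B=\{g\le0\}$ have $0<P(B)\le v$, and let $g(x)=-r<0$. By (1), at least half of $x+M(x,r)$ lies in $B$. On that set $\rho\ge e^{-4d}\rho(x)$, so (2) holds. Therefore
$$M(x,-g(x))\subset M_x .\tag{3}$$

*The bulk of $B$.* Let $V_0=\inf_BV$, which is finite because $\rho$ is bounded. For $z_0\in B$, convexity gives
$$\nu(B)\ge\nu\big(\tfrac12(z_0+B)\big)\ge2^{-d}e^{-V(z_0)/2}\int_Be^{-V/2}.$$
Let $V(z_0)\to V_0$. It follows that the part of $B$ where $V>V_0+2d$ has measure at most $(2/e)^d\nu(B)$. So the set
$$\tilde B=\{z\in B:g(z)<0,\ V(z)\le V_0+2d\}$$
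satisfies $\nu(\tilde B)\ge\nu(B)/4$.

*The points that list $y$.* Fix $y\in B$. Put $s=V(y)-V_0$ and $\tau=d/(2d+s)\le1/2$. For $z\in\tilde B$, set $h=\tau(y-z)$ and $x=z+h$.

The points $x-h=z$, $x$ and $x+h$ lie on the segment from $z$ to $y$. Since $\tau s\le d$, convexity gives
$$V_0\le V(x)\le V(z)+d\le V_0+3d,\qquad V(x\pm h)\le V_0+4d.$$
Also $g(x)<0$, and $J_x(h)<-g(x)$ by (1). Thus $\|h\|_x\le1$ by (3). As $y-x=(1+s/d)h$, we obtain
$$\rho(y)=e^{-V_0-s}\le\rho(x)e^{3d-s}\le\rho(x)e^{4d-d\|y-x\|_x}.$$
Hence $y\in N_v(x)$.

The map $z\mapsto x$ has Jacobian $(1-\tau)^d\ge2^{-d}$ and lowers the density by a factor of at most $e^d$. Its image therefore has mass at least $(2e)^{-d}P(B)/(4\beta)$. This proves (R2).

*The lower bound.* In the unit cube, take $r$ so small that the centers of the radius-$r$ balls inside the cube fill half its volume. Let $v$ be the volume of such a ball. Choose a center uniformly, then choose $x,y$ independently and uniformly in its ball. By (R2), $y\in N_v(x)$ with probability at least $1/\lambda$.

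The possible centers for a given pair lie in a ball of radius $(r^2-|x-y|^2/4)^{1/2}$. So the density of $(x,y)$ is at most $(2/v)(1-|x-y|^2/4r^2)^{d/2}$. Splitting at $|x-y|=r/2$ and using (R1) gives
$$1/\lambda\le2\cdot2^{-d}+2\lambda(15/16)^{d/2}.$$
Hence $\log\lambda=\Omega(d)$. □

## 5. Bounding the Cost

In sections 5.1 to 5.3, $P$ is diffuse with relay constant $\lambda$, and $X$ consists of independent samples from $P$. The letters $c$ and $C$ denote small and large positive absolute constants.

A union bound over all traces would force $K$ to grow with $\log n$. To avoid this, we first place all balls of mass about $v$ inside $O(1/v)$ sets of mass $O(v)$, with constants depending on $\lambda$ and $d$.

### 5.1. Covering the Balls

Put $\epsilon=1/(4\lambda)$. Call a ball $B'$ *close* to $B$ if $P(B\triangle B')\le\epsilon P(B)$. Their masses then agree within a factor of $2$.

**Claim 5.** *Every ball $B$ of positive mass has a* halo*: a set $H(B)$ of mass at most $8\lambda^2P(B)$ containing all balls close to $B$.*

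*Proof.* Let $v=P(B)$, and let $H(B)$ consist of the $y$ with
$$P\{x\in B:y\in N_{2v}(x)\}\ge v/(4\lambda).$$
By (R1) and Fubini's theorem, $P(H(B))\cdot v/(4\lambda)\le2\lambda v^2$. If $y$ lies in a close ball $B'$, then (R2) supplies points of $B'$ of mass at least $v/(2\lambda)$ that list $y$. At most $\epsilon v$ of this mass is outside $B$. □

**Claim 6.** *There is $p=O(\lambda d\log\lambda)$ with the following property. For every ball $B$ of positive mass and every $t\ge2$, there are at most $t^p$ balls such that each ball $B'$ with $P(B\cup B')\le tP(B\cap B')$ is close to one of them.*

*Proof.* Haussler (1995) proved that a family of VC dimension at most $d+1$ whose pairwise symmetric differences have probability at least $\eta$ has at most $e(d+2)(2e/\eta)^{d+1}$ members. For a ball $A$ of positive mass, apply this to $P$ conditioned on $H(A)$. We obtain $\lambda^{O(d)}$ balls close to $A$, called its *successors*, such that every ball close to $A$ differs from a successor by mass at most $\epsilon P(A)/8$.

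Along the pencil from $B$ to $B'$, the function $\phi(s)=P(B_s\cap B)$ decreases and $\psi(s)=P(B_s\cap B')$ increases. Both are at most $P(B_s)$. For $s<s'$,
$$P(B_s\triangle B_{s'})=\phi(s)-\phi(s')+\psi(s')-\psi(s).$$
The function $\log(\psi/\phi)$ increases continuously, by at most $2\log t$ in total. Cut the pencil into $k=\lceil64\lambda\log t\rceil$ steps, on each of which it increases by at most $\epsilon/8$. This gives balls $B=A_0,\dots,A_k=B'$ with $P(A_j\triangle A_{j+1})\le\epsilon P(A_j)/4$.

We follow this path by successors. Set $A_0'=B$, and suppose $P(A_j'\triangle A_j)\le\epsilon P(A_j')/4$. Then $P(A_j)\le2P(A_j')$, so $A_{j+1}$ is close to $A_j'$. Some successor $A_{j+1}'$ of $A_j'$ therefore differs from $A_{j+1}$ by mass at most $\epsilon P(A_j')/8\le\epsilon P(A_{j+1}')/4$.

Thus $B'$ is close to $A_k'$, for which there are $\lambda^{O(dk)}$ possibilities. □

**Claim 7.** *For every $v>0$, there are at most $\lambda^{O(p)}/v$ halos, each of mass at most $16\lambda^2v$, such that every ball with mass in $[v/2,v]$ lies in one of them.*

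*Proof.* Let $\mathcal B$ be a family of such balls whose pairwise intersections have mass at most $v/(64\lambda^3)$. For $B\in\mathcal B$, (R2) gives
$$\int_BP(N_v(x)\cap B)\,dP(x)\ge P(B)^2/\lambda .$$
The integrand is at most $P(B)$. So the set $G_B$ of $x\in B$ with $P(N_v(x)\cap B)\ge v/(4\lambda)$ has mass at least $v/(4\lambda)$.

If some $x$ belonged to $k=\lceil8\lambda^2\rceil$ of the sets $G_B$, inclusion–exclusion would give
$$P(N_v(x))\ge\frac{kv}{4\lambda}-\frac{k^2v}{128\lambda^3}>\lambda v,$$
contrary to (R1). Hence $|\mathcal B|\le36\lambda^3/v$.

Take $\mathcal B$ maximal. Every ball with mass in $[v/2,v]$ then meets some member in mass greater than $v/(64\lambda^3)$. Apply Claim 6 to each member with $t=128\lambda^3$. Keep the resulting balls of mass at most $2v$, and take their halos. □

### 5.2. Space and Query Time

From now on $K\ge C(\lambda d)^4$. By the choice of $C$, this makes $K$ larger than any prescribed constant multiple of $\lambda^2(p+d\log K)$.

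Fix a level. Write $S=S_i$, $S'=S_{i+1}\setminus S_i$, $m=|S|$ and $v=K/m$. We use only that $S$ and $S'$ are independent samples with $m\ge2K$ and $|S'|\le m$.

A binomial variable $Y$ satisfies
$$\mathbb E(1+Y)^k\le(\mathbb EY+k)^k,\tag{4}$$
as one sees by expanding $(Y+1)\cdots(Y+k)$ in falling factorials.

**Claim 8.** *Fix sets $H$ and $W$. Consider the subsets of $H$ of the form $B\cap W$ with $B$ a ball, or alternatively those of the form $B\triangle W$.*

*(a) Let $u>0$. Except with probability $8(2mP(H)+d+1)^{d+1}e^{-u/16}$, every such set of mass at least $u/m$ has more than $u/2$ points of $S$, and every such set of mass at most $u/m$ has fewer than $2u$.*

*(b) Let $t\ge100$ be an integer. Except with probability $2((t+1)mP(H)+d+1)^{d+1}t^{-K/2}$, every such set of mass at most $v/t$ has fewer than $K$ points of $S$.*

*Proof.* Let $P_m$ be the empirical measure, and let $\Pi$ be the expected number of traces of the family on $2m$ samples. The relative deviation inequalities (Cortes et al., 2019) state that each of
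$$\sup\frac{P-P_m}{\sqrt P}>\eta,\qquad\sup\frac{P_m-P}{\sqrt{P_m}}>\eta$$
has probability at most $4\Pi e^{-m\eta^2/4}$. Only samples in $H$ affect the traces, so (4) bounds $\Pi$. Letting $\eta$ increase to $\frac12\sqrt{u/m}$ proves (a).

For (b), draw $tm$ further samples. With probability at least $1/2$, an offending set receives at most $2K$ of them. Now condition on the pooled sample. A trace with $z$ points can behave in this way only if at least $j=\max(K,z-2K)\ge z/3$ of its points fall in $S$. This has probability at most
$$\binom zjt^{-j}\le(3e/t)^j\le t^{-K/2}.$$
Sum over the traces and use (4). □

**Claim 9.** *The expected number of table entries at this level is at most $me^{-cK/\lambda}$. The expected number of $(d+1)$-subsets of $S\cup S'$ lying in a ball with at most $2K$ points of $S$ is at most $\Gamma m$, where $\Gamma=\lambda^{O(p)}K^{O(d)}$.*

*Proof.* Call $x\in S$ *overloaded* if $N_{4v}(x)$ contains more than $K^2$ points of $S'$. This has probability at most $2^{-K^2}$, since the expected number is at most $4\lambda K$. Define a comparison graph by joining every other $x\in S$ to all of $N_{4v}(x)\cap S'$.

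For $j\ge0$, let $\mathcal H_j$ be the family of Claim 7 for masses in $[2^{j-1}v,2^jv]$. It has at most $\lambda^{O(p)}m$ members, each with $mP(H)\le16\lambda^22^jK$. Assign every ball to a halo of its scale that contains it. A ball of mass below $v/2$ can be enlarged to mass $v/2$, and so can be assigned to a member of $\mathcal H_0$.

For $j\ge3$, call $H\in\mathcal H_j$ *faulty* if it contains a ball of mass at least $2^{j-1}v$ with at most $2K$ points of $S$. For $j\le2$, call $H$ faulty if it contains any of the following:

1. A ball of mass at most $v/2$ with at least $K$ points of $S$.
2. A ball $B$ with mass in $[v/2,4v]$, and a point $y\in B\cap S'$ that lies in $N_{4v}(x)$ for no $x\in B\cap S$.
3. An overloaded point.

Claim 8(a) bounds the case $j\ge3$, with $u=2^{j-1}K$, and item 1, with $u=K/2$. For item 2, condition on $S'$. For each $y\in H\cap S'$, apply Claim 8(a) and (R2) with $W=\{x:y\in N_{4v}(x)\}$ and $u=K/(2\lambda)$. Item 3 follows by summing over $H\cap S$. Altogether,
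$$\Pr[H\text{ is faulty}]\le(2^jK)^{O(d)}e^{-c2^jK/\lambda}.$$

If the comparison graph does not serve a demand, then the demand's ball is assigned to a faulty halo. A halo with $Y$ points of $S\cup S'$ accounts for at most $(1+Y)^{d+2}$ demands. By (4) and Cauchy–Schwarz, the expected number of unserved demands is at most
$$\lambda^{O(p)}m\sum_{j\ge0}(2^jK)^{O(d)}e^{-c2^jK/(2\lambda)}.$$
By the choice of $K$, this is at most $me^{-cK/\lambda}$ for a smaller $c$.

Any ball with at most $2K$ points of $S$ is assigned to a halo that is faulty or has $j\le2$. The same count therefore bounds both the expected number of demands and the expected number of $(d+1)$-subsets by $\Gamma m$. Since $\Gamma\le e^{K/2}$, Claim 2 finishes the proof. □

A small table does not by itself protect a particular query. The next claim does.

**Claim 10.** *For every fixed query, the expected number of table entries read at this level is at most $9\lambda^2K$.*

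*Proof.* Almost surely there are no ties. Let $T$ be the $K$ best points of $S$. Call a ball *consistent* if its trace on $S$ is $T$, and let $U$ be the union of all consistent balls. The entries read lie in $U\cap S'$, so it suffices to bound the expectation of $Y=mP(U)$. For $tv<1$, let $Q_t$ be a ball of mass $tv$ with the slope of the query.

*A tail bound.* Let $t\ge100$ be an integer with $tv<1$. Apply Claim 6 to $Q_t$ with ratio $2t^2$. This gives a family $\mathcal H$ of at most $(2t^2)^p$ halos, each of mass at most $16\lambda^2tv$. Every ball $B$ with $P(B)\le tv$ and $P(B\cap Q_t)\ge v/t$ lies in one of them.

By Chernoff's bound and Claim 8, the following hold except with probability $t^{-cK}$:

1. $Q_t$ has at least $K$ points of $S$.
2. Every set $B\cap Q_t$ of mass at most $v/t$ has fewer than $K$ points of $S$.
3. Every ball of mass $tv$ inside a member of $\mathcal H$ has more than $K$ points of $S$.

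By item 1, $Q_t$ contains a consistent ball. By item 2, every consistent ball of mass at most $tv$ lies in a member of $\mathcal H$. By item 3, none has mass exactly $tv$. The pencil between two consistent balls consists of consistent balls, so by continuity none has mass above $tv$. Thus
$$\Pr[\,Y>16\lambda^2Kt(2t^2)^p\,]\le t^{-cK}.$$
This also holds when $tv\ge1$, because then $Y\le m\le tK$. Summing over $t$ gives $\mathbb EY^2\le(\lambda^2K)^22^{O(p)}$.

*The typical case.* By Chernoff's bound and Claim 8(a), two further statements hold except with probability $e^{-cK/\lambda^2}$. First, $|Q_1\cap S|$ is within $\epsilon K/2$ of $K$. Second, every set $B\triangle Q_1\subset H(Q_1)$ of mass $\epsilon v$ has more than $\epsilon K/2$ points of $S$.

Assume both, and let $B$ be consistent. The sets $T$ and $Q_1\cap S$ are nested, so $B\triangle Q_1$ has at most $\epsilon K/2$ points of $S$. If $B$ were not close to $Q_1$, their pencil would contain a ball $B'$ with $P(B'\triangle Q_1)=\epsilon v$ and $B'\triangle Q_1\subset B\triangle Q_1$. This contradicts the second statement.

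Hence $U\subset H(Q_1)$ and $Y\le8\lambda^2K$. By Cauchy–Schwarz, the exceptional event contributes at most $\lambda^2K2^{O(p)}e^{-cK/(2\lambda^2)}\le\lambda^2K$ to $\mathbb EY$. □

Summing Claims 9 and 10 over the levels gives the general bound. Its last assertion follows from Markov's inequality.

**Theorem 11.** *Let $X$ consist of $n$ independent samples from a diffuse distribution on $\mathbb R^d$ with relay constant $\lambda$. Let $K\ge C(\lambda d)^4$. The relay graph has expected size $O(K^3n)$ and answers each fixed query exactly in $O(K^4\log n)$ expected operations. If also $K\ge C\lambda\log n$, then with probability at least $1-1/n$ the table is empty, and every query takes $O(K^4\log n)$ operations.*

We now combine this with Theorem 4.

**Theorem 12.** *Let $d_f$ be any Bregman divergence. Let $X$ consist of $n$ independent samples from a density on a $d$-dimensional affine subspace that is within a factor $\beta$ of a log-concave function. Put $\Lambda=(\beta2^d)^C$.*

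*(a) A relay graph of expected size at most $\Lambda n$ finds the exact left NN of each fixed query in at most $\Lambda\log n$ expected operations.*

*(b) With probability at least $1-1/n$, a relay graph of size at most $\Lambda n\log^3n$ finds the exact left NN of every query in at most $\Lambda\log^5n$ operations.*

*(c) The Bregman Delaunay triangulation, that is, the lower convex hull of the points $(x,f(x))$, has $O(n)$ expected faces. The constant depends only on $d$ and $\beta$.*

*Proof.* Parts (a) and (b) follow from Theorems 4 and 11. For (c), almost surely no $d+2$ points lie on a sphere. Each top-dimensional Delaunay simplex is therefore a trace of size $d+1$. Apply Claim 9 with $S=X$ and $S'$ empty. □

### 5.3. Listing the Demands

Suppose $P$ has a density. In this subsection, constants may depend on $d$ and $K$, but not on $f$.

View affine functions $\ell$ as points of $\mathbb R^{d+1}$. The hyperplanes $\ell(x)=f(x)$, for $x\in S_{i+1}$, almost surely form a simple arrangement whose cells correspond to the traces. Call a cell *shallow* if its trace has at most $K$ points of $S_i$. By Claim 9, the shallow cells have $O(n_i)$ vertices in expectation. Every demand can be read from a cell incident to one of these vertices.

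The edges of the shallow cells form a connected graph. This is because each cell is a pointed polyhedron, and lowering $\ell$ leads through shallow cells to the cell of the empty trace. Find one vertex by linear programming, then traverse the graph in $O(n_i)$ time per edge. The whole relay graph is built in $O(n^2)$ expected time.

If we accept probability $1/n$ of missing a demand, near-linear time suffices. By a union bound over traces, with high probability each vertex above has at most $k=O(\log n)$ points of $S_{i+1}$ in its ball. Subsample $S_{i+1}$ at rate $1/k$. The vertex becomes a vertex of the subsample's empty cell with probability $\Omega(k^{-d-1})$.

The incremental algorithm of Clarkson and Shor (1989) computes that cell, together with the points in the ball of each vertex. It takes $O(n_i\log n_i)$ expected time whenever intersections of $r$ randomly chosen halfspaces have $O(r)$ expected vertices, which Claim 9 ensures. Repeating $O(k^{d+1}\log n)$ times per level finds all the vertices with the required probability. The total expected time is $O(n\log^{d+3}n)$.

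### 5.4. Arbitrary Databases

The relay dimension is also meaningful without a generative model. Let $X$ be any set of $n$ points in $\mathbb R^d$, let $Z=X$, and let $P$ be uniform. Only the ordering of $X$ is random.

**Theorem 13.** *Let $n\ge4K$.*

*(a) If $X$ has relay constant $\lambda$ and $K\ge C\lambda d\log n$, then with probability at least $1-n^{-2}$ the greedy graphs serve all demands.*

*(b) Conversely, suppose that with probability at least $1-n^{-2}$, all demands can be served by graphs of out-degree at most $\Delta$. Then $X$ has a relay constant $O(K+\Delta)$.*

*Proof.* (a) Fix a level and put $k=Kn/m$. Chernoff bounds hold for sampling without replacement (Hoeffding, 1963). A union bound over $n^{O(d)}$ events, each of probability at most $e^{-cK/\lambda}$, gives the following.

- Every ball with exactly $K$ points of $S$ has between $k/2$ and $2k$ points.
- For each ball $B$ of such a size and each $y\in B$, some $x\in B\cap S$ has $y\in N_{2K/m}(x)$.
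- Every list $N_{2K/m}(x)$ has at most $K^2$ points of $S'$.

So a graph of out-degree $K^2$ serves all demands. There are at most $(n+1)^{d+2}<2^K$ of them, and Claim 2 applies.

(b) For each ordering, fix serving graphs if they exist, and empty graphs otherwise. Let $w_i(x,y)$ be the probability that there is an edge from $x\in S_i$ to $y\in S_{i+1}\setminus S_i$. With $m=n_i$, we have $w_i\le2m^2/n^2$ and $\sum_yw_i(x,y)\le\Delta m/n$. Thus
$$N^i(x)=\{y:w_i(x,y)\ge m^2/(128Kn^2)\}$$
has mass at most $128\Delta K/m$.

For $v\ge1/n$, let $N_v(x)$ consist of $x$ and all $N^i(x)$ with $8K/n_i\le v$. For smaller $v$, let it be empty. A geometric sum gives (R1) with constant $O(1+\Delta)$.

Let $B$ have $b$ points, and let $y\in B$. If $b<32K$, then (R2) holds because $y$ lists itself. Otherwise take the first level with $m\ge8Kn/b$. It satisfies $m\le16Kn/b\le n/2$.

We have $y\in S'$ with probability at least $m/(2n)$. Given this, $|B\cap S|$ has mean at least $7K$, and by Chebyshev's inequality it is at least $K$ with probability at least $3/4$. So with probability at least $m/(4n)$, both events occur and the graphs serve all demands.

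In that case, follow the pencil from $B$ to the ball $\{y\}$, perturbing the two affine functions so that points leave one at a time. This produces a demand $(T,y)$ with $T\subset B$. Hence $\sum_{x\in B}w_i(x,y)\ge m/(4n)$.

Terms with $y\notin N^i(x)$ contribute at most $m/(8n)$. So at least $n/(16m)\ge b/(256K)$ points of $B$ list $y$. □

## 6. Left and Right NN

For Legendre $f$, the identity $d_f(q,x)=d_{f^*}(\nabla f(x),\nabla f(q))$ turns right NN search into left NN search (Cayton, 2008). Theorem 12 therefore holds for the right NN when the gradients $\nabla f(x)$ satisfy its hypothesis. Both directions cover standard models for the KL-divergence.

- **Left NN for topic mixtures.** Let the data be mixtures of $d+1$ linearly independent positive histograms on $D$ words. Suppose the weights are Dirichlet with all parameters at least $1$. This distribution is log-concave. Any positive query histogram is answered with $2^{O(d)}\log n$ expected evaluations, however large $D$ is and however small the entries are.
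- **Right NN for exponential families.** Let the data be members $x_\theta$ of a minimal $d$-parameter exponential family, with $\theta$ log-concave. Whenever finite, $\mathrm{KL}(q\|x_\theta)$ is the log-partition function minus an affine function of $\theta$, so the same bound applies. This includes Dirichlet data on the $d$-simplex with arbitrary positive parameters, since their log-ratios have a log-concave density.

## 7. Comparison with Ball Trees

Theorem 12 cannot be obtained by a better analysis or a better construction of the bbtree. That structure encloses the points of each node in a ball $\{x:d_f(x,\mu)\le R\}$, taken in the full domain of $f$. It must explore the node if this ball contains a location closer to $q$ than the current candidate.

**Claim 14.** *For every $n$ there is a smooth strictly convex $f$ on $\mathbb R^2$ with the following property. Draw $n$ data points and a query independently and uniformly from the unit disk. With probability at least $0.99$, exact search in every bbtree on these points takes $\Omega(n)$ operations.*

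*Proof.* For $\eta>0$, write $\hat x=(x,\eta)\in\mathbb R^3$ and take $f(x)=|\hat x|$. Then
$$d_f(x,\mu)=|\hat x|-\langle\hat x,\hat\mu\rangle/|\hat\mu| .$$
In particular, $d_f(0,\mu)<\eta$ for every $\mu$. For two data points $x,y$ and any $\mu$,
$$d_f(x,\mu)+d_f(y,\mu)\ge|\hat x|+|\hat y|-|\hat x+\hat y| .$$
As $\eta\to0$, the right side almost surely has a positive limit. So does $d_f(x,q)$ for each data point $x$.

For small $\eta$, two things therefore hold with probability at least $0.99$. Every ball containing two data points has radius above $\eta$, and so contains the origin. Also, the origin is closer to $q$ than every data point is. No node with two or more points is then pruned. □

## 8. Conclusion

The relay dimension controls the cost of exact Bregman search, and on log-concave data it is $O(d)$ whatever the divergence. The triangle inequality is replaced by identity (1), which holds because all balls share the same second differences.

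Two questions remain. On the practical side, can the powers of $\lambda$ be lowered enough for relay graphs to compete with heuristic graph indexes? On the theoretical side, which distributions on curved supports have small relay dimension when queries are restricted to lie near the data?
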